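# In-sample prediction error of penalized logistic regression: a consistent $C_p$ criterion and a sharp dimension threshold for monotone single-index data with sub-exponential predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the in-sample prediction error of a penalized regression can be estimated from $M$ observations when the number $N$ of predictors is at least of order $M$. For binary responses, this error involves the unknown variance of every response. We assume i.i.d. observations, predictors with uniformly sub-exponential projections, and a mean response that is a nondecreasing Lipschitz function of one projection of bounded norm. This function and the law of the predictors are both unknown. Using message passing on trees, we construct a $C_p$ criterion for logistic regression with any strongly convex penalty minimized at zero. It is uniformly consistent when $N=M^{1+o(1)}$, hence at every fixed ratio $M/N$. For the ridge penalty, we prove that no estimator is uniformly consistent when $N\ge M^{1+\epsilon}$. We also prove that at a fixed ratio the worst-case error of every estimator eventually exceeds $\exp(-16\sqrt{\ln M})$. On the same class, leave-one-out cross validation estimates the extra-sample error at the rate $M^{-1/2}$.

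## 1. Introduction

A fitted model can be tested on new responses at new predictor values, or on new responses at the predictor values used for training. Cross validation addresses the first, extra-sample, error. Mallows' $C_p$ [1], Stein's unbiased risk estimate [2] and Efron's covariance penalties [3] address the second, in-sample, error. With few parameters the two errors nearly coincide. They separate when the number of parameters is comparable to the sample size.

Sakata [4] analysed this separation for penalized generalized linear models. She expressed the generalization gaps through the variances computed by generalized approximate message passing (GAMP), and noted that the derivation is restricted to Gaussian predictors. The extra-sample part of this programme now has rigorous support, through approximate leave-one-out formulas [5, 6] and single-fit inference for logistic models [7].

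The in-sample part meets an obstacle. The covariance penalty is the response of the fit multiplied by the variance of the data. GAMP supplies the response. For binary data the variance is $\pi(1-\pi)$, where $\pi$ is the true probability at the training point, and one response admits no unbiased estimate of it. The classical remedy substitutes fitted probabilities [3], but in high dimensions these do not approach the true ones.

When the true linear predictor is Gaussian, or asymptotically so, its strength and even the link function can be estimated without learning its direction [8–11]. The work closest to ours is that of Kong and Valiant [12]. They estimate the noise level from fewer observations than predictors, for linear regression under moment conditions and for the logistic model with Gaussian predictors. Lower bounds for linear regression with unknown covariance appear in [12, 13]. We know of no consistent estimator of the in-sample error of logistic regression for non-Gaussian predictors of unknown law at a fixed ratio $M/N$.

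In this paper we construct one for monotone single-index data with sub-exponential predictors. A vanishing fraction of the sample is used to produce *surrogate responses* at the training points. Each surrogate is very noisy, but weighted averages of them behave like averages of fresh responses. For the ridge penalty, we then show that the construction works in every dimension $N\gtrsim M$ in which any method does.

Several ingredients come from earlier work. Tree expansions of message passing appear in [14], and estimates by products over independent observations in [12, 15]. Our approximation step is a population version of the Isotron argument [16, 17]. The lower bounds use hidden-direction distributions [18] and oscillating perturbations as in deconvolution [19]. The poles of the logistic function are a known obstruction to unbiased estimation [20].

Sec. 2 defines the prediction errors, and sec. 3 gives the assumptions and lists the results. Sec. 4 constructs the surrogate responses, and sec. 5 turns them into a $C_p$ criterion. Sec. 6 proves the lower bounds, and sec. 7 concludes.

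## 2. Prediction errors and the covariance penalty

### 2.1. In-sample and extra-sample prediction errors

The data are $\mathcal D=\{(f_\mu,y_\mu)\}_{\mu=1}^M$ with $f_\mu\in\mathbb R^N$. We write $\bar f_\mu=f_\mu/\sqrt N$, $\pi(f)=\mathbb E[y\mid f]$ and $\pi_\mu=\pi(f_\mu)$. The fit is
$$
\hat x(\mathcal D)=\operatorname*{argmin}_x\Big\{\sum_\mu\ell(y_\mu,\bar f_\mu\cdot x)+h(x)\Big\},\qquad \hat\theta_\mu=\bar f_\mu\cdot\hat x(\mathcal D),
$$
where $\ell(y,\theta)=a(\theta)-y\theta-b(y)$. We treat two losses:

- the logistic loss, with $a(\theta)=\ln(1+e^\theta)$, $b=0$ and $y\in\{0,1\}$;
- the Gaussian loss, with $a(\theta)=\theta^2/2$ and $b(y)=-y^2/2$.

We put $\sigma(\theta)=1/(1+e^{-\theta})$.

**Definition 1 (Prediction errors).** Let $z_\mu$ be a fresh response at $f_\mu$, and let $(f,y)$ be a fresh observation. Then
$$
\mathrm{err}_{\rm in}=\frac1M\sum_\mu\mathbb E[\ell(z_\mu,\hat\theta_\mu)\mid\mathcal D],\qquad
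\mathrm{err}_{\rm ex}=\mathbb E[\ell(y,\bar f\cdot\hat x)\mid\mathcal D].
$$
The training error is $\mathrm{err}_{\rm train}=M^{-1}\sum_\mu\ell(y_\mu,\hat\theta_\mu)$.

### 2.2. Generalization gap

Subtracting the training error from the in-sample error gives
$$
\mathrm{err}_{\rm in}-\mathrm{err}_{\rm train}=\Delta+\frac1M\sum_\mu\big(b(y_\mu)-\mathbb E[b(y_\mu)\mid f_\mu]\big),\qquad
\Delta=\frac1M\sum_\mu(y_\mu-\pi_\mu)\hat\theta_\mu. \tag{2.1}
$$
For the logistic loss, estimating $\mathrm{err}_{\rm in}$ is therefore the same as estimating $\Delta$.

For binary data, let $J_\mu=\hat\theta_\mu|_{y_\mu=1}-\hat\theta_\mu|_{y_\mu=0}$. Averaging over $y_\mu$ alone gives Efron's identity [3]
$$
\mathbb E_{y_\mu}\big[(y_\mu-\pi_\mu)\hat\theta_\mu\big]=\pi_\mu(1-\pi_\mu)J_\mu. \tag{2.2}
$$
The response $J_\mu$ can be computed from the data. The factor $\pi_\mu(1-\pi_\mu)$ cannot.

## 3. Purpose and problem setting

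Fix $K\ge4$. The observations are i.i.d. from a law $P$ in the class $\mathcal P_N(K)$ defined by the following assumptions.

**A1.** $\mathbb E\exp(|f\cdot u|/K)\le2$ for every unit vector $u$.

**A2.** $\pi(f)=g(f\cdot\beta)$ for some $\beta$ with $|\beta|\le K$ and some nondecreasing 1-Lipschitz function $g$.

**A3.** $\mathbb Ey^4\le K$.

In the scaling of [4], $\beta=x^{(0)}/\sqrt N$. The components of $f$ may be dependent, and their covariance may be singular. For suitable $K$, assumption A1 covers all log-concave laws with bounded second-moment matrix, and mixtures of such laws. The true link $g$ need not be the fitted one.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(P)$ norm, and $\|\cdot\|=\|\cdot\|_2$. By A1, $\|f\cdot u\|_p\le C(p,K)|u|$ and $\|f\cdot u\|^2\le\kappa|u|^2$ with $\kappa=2K^2$. All moments of $|\bar f|$ are therefore bounded uniformly in $N$. For $w\in L^2(P)$, Hölder's inequality gives
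$$
|\mathbb E[wf]|^2\le\kappa\|w\|^2,\qquad
\Big|\mathbb E\Big[w\prod_{l=1}^r(f\cdot u_l)\Big]\Big|\le C(r,K)\,\|w\|\prod_{l=1}^r|u_l|. \tag{3.1}
$$

Under A1–A3 and $M\le KN$, our results are as follows.

- If $N=M^{1+o(1)}$, the gap $\Delta$ can be estimated consistently for *any* learning rule trained on all but a vanishing fraction of the data, provided its fitted values have bounded mean square (Theorem 1).
- For strongly convex penalties, the same holds for the fit to the full data (Theorem 2).
- For ridge logistic regression, a uniformly consistent estimator exists if and only if $\ln N/\ln M\to1$, and no estimator has a uniform polynomial rate (Theorem 3).

Theorem 4 shows that consistency also fails for general fixed predictors, and when A2 is dropped.

## 4. Message passing on trees

### 4.1. Tree functions

A *tree* is a finite rooted tree in which every non-root vertex $v$ carries a mark $s_v\in\{0,1\}$. We write $c\to v$ when $c$ is a child of $v$. Let $\mathcal T_k$ be the finite set of trees with at most $k$ non-root vertices.

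**Definition 2 (Messages and tree functions).** Starting from the leaves, define
$$
\xi_v=\mathbb E\Big[y^{s_v}f\prod_{c\to v}(f\cdot\xi_c)\Big]\in\mathbb R^N,\qquad
\phi_\tau(f)=\prod_{c\to\mathrm{root}}(f\cdot\xi_c). \tag{4.1}
$$
Empty products equal one.

We use three closure properties.

1. $\phi_\tau\phi_{\tau'}=\phi_{\tau\vee\tau'}$, where $\tau\vee\tau'$ identifies the two roots.
2. The map $u\mapsto u\cdot\mathbb E[yf]$ is a tree function.
3. The map $u\mapsto u\cdot\mathbb E[\phi_\tau(f)f]$ is a tree function: give the root of $\tau$ the mark 0 and attach it to a new root.

### 4.2. Approximation of the mean response

Define
$$
\varepsilon_k=\sup_N\ \sup_{P\in\mathcal P_N(K)}\ \min_{|c|_1\le k}\Big\|\pi-\sum_{\tau\in\mathcal T_k}c_\tau\phi_\tau\Big\|.
$$

**Lemma 1.** $\varepsilon_k\to0$ as $k\to\infty$.

*Proof.* Fix $\varepsilon>0$, and let $\delta\in(0,1)$ be chosen below. In this proof, constants depend only on $K$. Put
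$$
\theta=f\cdot\beta,\qquad g_\delta(t)=g(t)+\delta t,\qquad \pi_\delta=g_\delta(\theta).
$$
Take any $\beta'$ with $|\beta'-\beta|\le K$, and put $\theta'=f\cdot\beta'$.

*Step 1: a descent direction.* Let $\mathcal U$ be the convex set of nondecreasing 2-Lipschitz functions on $\mathbb R$. Let $u\in\mathcal U$ minimize $\|\pi_\delta-u(\theta')\|$. Comparison with $u=0$ restricts the search to $|u(0)|\le2\|\pi_\delta\|+2\|\theta'\|\le C_1$. A minimizer thus exists by the Arzelà–Ascoli theorem and dominated convergence.

The slopes of $g_\delta^{-1}$ lie in $[1/2,1/\delta]$, so those of $v\mapsto v-\delta g_\delta^{-1}(v)$ lie in $[0,1-\delta/2]$. Hence
$$
t\mapsto u(t)+\delta\big(t-g_\delta^{-1}(u(t))\big)
$$
belongs to $\mathcal U$. With $U=u(\theta')$, optimality of $u$ gives $\mathbb E[(\pi_\delta-U)(\theta'-g_\delta^{-1}(U))]\le0$. Therefore
$$
\mathbb E[(\pi_\delta-U)(\theta-\theta')]\ge\mathbb E\big[(\pi_\delta-U)(g_\delta^{-1}(\pi_\delta)-g_\delta^{-1}(U))\big]\ge\tfrac12\|\pi_\delta-U\|^2. \tag{4.2}
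$$

*Step 2: finitely many polynomials suffice.* Let $c_0=1/(4K^2)$. The functions $p(t)e^{-c_0|t|}$, with $p$ a polynomial, are dense in $C_0(\mathbb R)$. Indeed, suppose a finite signed measure $\nu$ annihilates them. The Fourier transform of $e^{-c_0|t|}\nu$ is analytic in a strip and has all derivatives zero at the origin, so $\nu=0$.

The set $\{ue^{-c_0|t|}:u\in\mathcal U,\ |u(0)|\le C_1\}$ is totally bounded in $C_0(\mathbb R)$. So there is a finite set $\mathcal Q$ of polynomials, depending only on $\delta$ and $K$, such that every such $u$ satisfies $|u-p|\le\delta e^{c_0|t|}$ for some $p\in\mathcal Q$.

Since $|\beta'|\le2K$, assumption A1 gives $\|U-p(\theta')\|\le\sqrt2\,\delta$. The residual $e=\pi-p(\theta')$ is thus within $C\delta$ of $\pi_\delta-U$ in $L^2$. By (4.2),
$$
(\beta-\beta')\cdot\mathbb E[ef]\ge\tfrac12\|e\|^2-C\delta.
$$
Choose $\delta$ with $C\delta\le\varepsilon^2/4$. The right side is then at least $\|e\|^2/4$ whenever $\|e\|>\varepsilon$.

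*Step 3: iteration.* Put $\beta_0=0$ and $\eta=1/(4\kappa)$. Given $\beta_j$, let $p_j\in\mathcal Q$ and $e_j$ be as above with $\beta'=\beta_j$. Stop if $\|e_j\|\le\varepsilon$. Otherwise set
$$
\beta_{j+1}=\beta_j+\eta\,\mathbb E\big[(y-p_j(f\cdot\beta_j))f\big]=\beta_j+\eta\,\mathbb E[e_jf].
$$
By (3.1),
$$
|\beta_{j+1}-\beta|^2\le|\beta_j-\beta|^2-\tfrac\eta2\|e_j\|^2+\eta^2\kappa\|e_j\|^2\le|\beta_j-\beta|^2-\tfrac\eta4\varepsilon^2.
$$
So $|\beta_j-\beta|\le K$ throughout, and the iteration stops within $4K^2/(\eta\varepsilon^2)$ steps.

By the closure properties, $p_j(f\cdot\beta_j)$ is a linear combination of tree functions. Its trees and coefficients are determined by $(p_0,\dots,p_j)$. These sequences range over a finite set that does not depend on $N$ or $P$. Hence $\varepsilon_k\le\varepsilon$ for all large $k$. $\square$

### 4.3. Empirical messages

Split the data into $\mathcal D_1$, of size $M-m$, and $\mathcal D_2$, of size $m$, where $2k+1\le m\le M/2$. Choose disjoint blocks $I_0,\dots,I_{2k}$ in $\mathcal D_2$, each of size $n=\lfloor m/(2k+1)\rfloor$. For $\tau\in\mathcal T_{2k}$, label the vertices $0,1,2,\dots$ with the root labelled 0, and put
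$$
\hat\xi_v=\frac1n\sum_{i\in I_v}y_i^{s_v}f_i\prod_{c\to v}(f_i\cdot\hat\xi_c),\qquad
\hat\phi_\tau(f)=\prod_{c\to0}(f\cdot\hat\xi_c).
$$
Different vertices use different blocks, so the messages entering a vertex are independent. It follows that $\mathbb E\hat\xi_v=\xi_v$, and that $\mathbb E\hat\phi_\tau(f)=\phi_\tau(f)$ for fixed $f$.

When $N\gg m$, the vector $\hat\xi_v$ can be far from $\xi_v$. Its error is nevertheless small in each fixed direction, and this is all we need. Put
$$
\Lambda=(M+N)/m\ge2.
$$
In this section $B$ denotes a quantity of the form $\Lambda^C$, where $C=C(k,K)$ may change from line to line.

**Lemma 2.** Let $\tau\in\mathcal T_{2k}$.

(a) For $s\in\{0,1\}$, the statistic $n^{-1}\sum_{i\in I_0}y_i^s\hat\phi_\tau(f_i)$ has mean $\mathbb E[y^s\phi_\tau]$ and variance at most $B/m$.

(b) Let the weights $w_\mu$, $\mu\in\mathcal D_1$, be functions of $\mathcal D_1$. If $W^2=M^{-1}\sum_\mu w_\mu^2$ satisfies $\mathbb EW^2\le1$, then
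$$
\mathbb E\Big|\frac1M\sum_{\mu\in\mathcal D_1}w_\mu(\hat\phi_\tau-\phi_\tau)(f_\mu)\Big|\le Bm^{-1/6}.
$$

*Proof.* (a) We show by induction from the leaves that
$$
|\xi_v|\le C,\qquad\|\mathrm{Cov}\,\hat\xi_v\|_{\rm op}\le B/m,\qquad\mathbb E|\hat\xi_v|^2\le B. \tag{4.3}
$$
The first bound follows from (3.1). For any vertex $v$, a unit vector $u$ and $s,s'\in\{0,1\}$, consider
$$
S=\frac1n\sum_{i\in I_v}y_i^s(f_i\cdot u)^{s'}\prod_{c\to v}(f_i\cdot\hat\xi_c).
$$
Condition on the incoming messages. By (3.1) with $w=y^{2s}$, the conditional variance of $S$ is at most $(C/n)\prod_c|\hat\xi_c|^2$.

The conditional mean is a multilinear form in the independent vectors $\hat\xi_c$, bounded by $C\prod_c|\hat\xi_c|$. By the Efron–Stein inequality its variance is at most
$$
C\sum_c\|\mathrm{Cov}\,\hat\xi_c\|_{\rm op}\prod_{c'\ne c}\mathbb E|\hat\xi_{c'}|^2.
$$
Hence $\mathrm{Var}\,S\le B/m$. Taking $s'=1$ gives the second bound in (4.3). The third follows from $\mathbb E|\hat\xi_v|^2\le|\xi_v|^2+NB/m$. Taking $v=0$ and $s'=0$ gives (a).

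(b) Condition on $\mathcal D_1$, and let $F$ be its predictor matrix. The statistic $M^{-1}\sum_\mu w_\mu\hat\phi_\tau(f_\mu)$ is linear in each message $\hat\xi_c$ entering the root, with coefficient vector
$$
V_c=\frac1M\sum_\mu w_\mu f_\mu\prod_{c'\ne c}(f_\mu\cdot\hat\xi_{c'}).
$$
Put $q_c(f)=\prod_{c'\ne c}f^\top\mathbb E[\hat\xi_{c'}\hat\xi_{c'}^\top]f$. By the Efron–Stein inequality and (4.3), the conditional variance is at most
$$
\frac Bm\sum_c\mathbb E\big[|V_c|^2\mid\mathcal D_1\big]\le\frac Bm\,W^2\,\frac{\|F\|_{\rm op}^2}{M}\sum_c\max_\mu q_c(f_\mu). \tag{4.4}
$$

For a positive semidefinite matrix $A$, diagonalization and A1 give $\|f^\top Af\|_p\le C(p,K)\operatorname{tr}A$. So $\|q_c\|_8\le B$, and
$$
\big(\mathbb E\max_\mu q_c(f_\mu)^2\big)^{1/2}\le M^{1/8}\|q_c\|_8\le Bm^{1/8}.
$$
Also,
$$
\mathbb E\|F\|_{\rm op}^4\le\sum_{\mu,\nu}\mathbb E(f_\mu\cdot f_\nu)^2\le C(MN^2+M^2N)\le BM^2m.
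$$
Take the square root of (4.4) and apply the Cauchy–Schwarz inequality twice. The expectation in (b) is at most $(Bm^{-1+1/2+1/8})^{1/2}\le Bm^{-1/6}$. $\square$

### 4.4. Surrogate responses

We now regress $y$ on the tree functions, using unbiased estimates of the normal equations.

**Definition 3 (Surrogate responses).** For $\tau,\tau'\in\mathcal T_k$, let
$$
\hat G_{\tau\tau'}=\frac1n\sum_{i\in I_0}\hat\phi_{\tau\vee\tau'}(f_i),\qquad
\hat H_\tau=\frac1n\sum_{i\in I_0}y_i\hat\phi_\tau(f_i).
$$
Let $\hat c$ be a measurable minimizer of $\hat Q(c)=c^\top\hat Gc-2c\cdot\hat H$ over $|c|_1\le k$. The surrogate response at $\mu\in\mathcal D_1$ is
$$
\tilde\pi_\mu=\sum_{\tau\in\mathcal T_k}\hat c_\tau\hat\phi_\tau(f_\mu).
$$

The construction uses neither $g$ nor the law of $f$. For fixed $k$ it requires $O(MN)$ operations and one minimization in fixed dimension.

**Theorem 1.** There is $C=C(k,K)$ such that, for every $P\in\mathcal P_N(K)$ and all functions $w_\mu$ of $\mathcal D_1$ with $\mathbb E[M^{-1}\sum_\mu w_\mu^2]\le1$,
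$$
\mathbb E\Big|\frac1M\sum_{\mu\in\mathcal D_1}w_\mu(\tilde\pi_\mu-\pi_\mu)\Big|\le\varepsilon_k+\Lambda^Cm^{-1/6}. \tag{4.5}
$$
Moreover, $\mathbb E\big|\hat Q(\hat c)+\|\pi\|^2\big|\le\varepsilon_k^2+\Lambda^Cm^{-1/2}$.

*Proof.* Let $Q(c)=\|\sum_\tau c_\tau\phi_\tau-\pi\|^2-\|\pi\|^2$ and $\zeta=\sup_{|c|_1\le k}|\hat Q(c)-Q(c)|$. Lemma 2(a) gives $\mathbb E\zeta\le Bm^{-1/2}$. The minimum of $Q+\|\pi\|^2$ lies in $[0,\varepsilon_k^2]$, which proves the last assertion.

The function $\bar\pi=\sum_\tau\hat c_\tau\phi_\tau$ satisfies $\|\bar\pi-\pi\|^2\le\varepsilon_k^2+2\zeta$. Since $\hat c$ is independent of $\mathcal D_1$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\Big|\frac1M\sum_\mu w_\mu(\bar\pi-\pi)(f_\mu)\Big|\le\varepsilon_k+Bm^{-1/4}.
$$
The remaining difference is $\tilde\pi_\mu-\bar\pi(f_\mu)=\sum_\tau\hat c_\tau(\hat\phi_\tau-\phi_\tau)(f_\mu)$. Use $|\hat c_\tau|\le k$ and apply Lemma 2(b) to each tree. $\square$

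Theorem 1 asks for no stability of the weights. They may be the fitted values of any learning rule run on $\mathcal D_1$, convex or not. For binary data every loss is affine in $y$, so the theorem also covers the in-sample misclassification rate of any classifier trained on $\mathcal D_1$.

The last assertion, with $M=2m$, shows that the noise level $\mathbb Ey^2-\|\pi\|^2$ can be estimated from $N^{1-o(1)}$ observations. This extends the phenomenon of [12] to unknown monotone links with non-Gaussian predictors.

## 5. From surrogate responses to a $C_p$ criterion

We now return to the fit on the full data. In this section $M\le KN$, and we make one assumption on the penalty.

**A4.** For some $\lambda>0$, $h(x)-\lambda|x|^2/2$ is convex, and $h\ge h(0)=0$.

The elastic net with $\lambda_2>0$ satisfies A4. Constants $C$ in the proofs below depend only on $K$ and $\lambda$.

### 5.1. Size of the fit

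**Lemma 3.** Let $\mathcal S$ consist of at most $M$ independent observations, each satisfying A1 and A3. Then $\mathbb E|\hat x(\mathcal S)|^2\le CM$, and $\mathbb E(\bar f_\mu\cdot\hat x(\mathcal S))^2\le C$ for every $\mu\in\mathcal S$.

*Proof.* Both losses are convex and satisfy $0\le\ell\le C(1+y^2+\theta^2)$ and $|\partial_\theta\ell|\le1+|y|+|\theta|$. Comparison with $x=0$ gives $\lambda|\hat x|^2/2\le h(\hat x)\le\sum_\mu\ell(y_\mu,0)$, which proves the first bound.

Let $x'$ be the fit without observation $\mu$. Strong convexity gives
$$
|\hat x(\mathcal S)-x'|\le\lambda^{-1}|\bar f_\mu|\,|\partial_\theta\ell(y_\mu,\bar f_\mu\cdot x')|. \tag{5.1}
$$
Since $x'$ is independent of observation $\mu$,
$$
\mathbb E(\bar f_\mu\cdot\hat x)^2\le C\,\mathbb E\big[(1+|\bar f_\mu|^4)(1+y_\mu^2+(\bar f_\mu\cdot x')^2)\big]\le C\big(1+\mathbb E|x'|^2/N\big)\le C.\qquad\square
$$

### 5.2. The criterion

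**Definition 4 ($C_p$ criterion).** With $\hat\theta^{(1)}_\mu=\bar f_\mu\cdot\hat x(\mathcal D_1)$, set
$$
\widehat C_p=\mathrm{err}_{\rm train}(\mathcal D)+\frac1M\sum_{\mu\in\mathcal D_1}(y_\mu-\tilde\pi_\mu)\hat\theta_\mu^{(1)}.
$$

**Theorem 2.** Assume A1–A4 and $M\le KN$. For the logistic and Gaussian losses,
$$
\mathbb E\big|\widehat C_p-\mathrm{err}_{\rm in}(\mathcal D)\big|\le C(K,\lambda)\Big(\varepsilon_k+\Lambda^{C(k,K)}m^{-1/6}+\sqrt{m/M}\Big).
$$
Suppose $M\to\infty$ and $\ln N/\ln M\to1$. With $m=\lfloor M/\ln M\rfloor$ and $k\to\infty$ slowly enough, the left side tends to zero uniformly over $\mathcal P_N(K)$.

*Proof.* Write $\hat x=\hat x(\mathcal D)$ and $\hat x_1=\hat x(\mathcal D_1)$. Let $L_1$ be the penalized objective of $\mathcal D_1$. By strong convexity, optimality of $\hat x$ and $\ell\ge0$,
$$
\tfrac\lambda2|\hat x-\hat x_1|^2\le L_1(\hat x)-L_1(\hat x_1)\le\sum_{\nu\in\mathcal D_2}\ell(y_\nu,\bar f_\nu\cdot\hat x_1).
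$$
Since $\hat x_1$ is independent of $\mathcal D_2$, Lemma 3 gives $\mathbb E|\hat x-\hat x_1|^2\le Cm$.

Let $S$ and $S_2$ be the sums of $(y_\mu-\pi_\mu)\bar f_\mu$ over $\mathcal D$ and $\mathcal D_2$. The summands are independent and centred, so $\mathbb E|S|^2\le CM$ and $\mathbb E|S_2|^2\le Cm$. Hence
$$
\Delta-\frac1M\sum_{\mu\in\mathcal D_1}(y_\mu-\pi_\mu)\hat\theta^{(1)}_\mu=\frac{S\cdot(\hat x-\hat x_1)+S_2\cdot\hat x_1}{M}
$$
has expected absolute value at most $C\sqrt{m/M}$.

By A3, the term of (2.1) containing $b$ has expected absolute value at most $C/\sqrt M$. By Lemma 3, Theorem 1 applies to the weights $\hat\theta^{(1)}_\mu/C$, and it bounds the cost of replacing $\pi_\mu$ by $\tilde\pi_\mu$. This proves the inequality.

For the stated choice of $m$ we have $\Lambda=M^{o(1)}$. The last two terms therefore vanish for every fixed $k$. Lemma 1 and a diagonal choice of $k$ finish the proof. $\square$

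## 6. Limits on the estimation of the in-sample error

In this section the loss is logistic and $h(x)=\lambda|x|^2/2$. We write $\gamma$ for the standard Gaussian measure in any dimension.

### 6.1. Two preliminary bounds

Consider two priors on the data-generating law. Let $\nu_0,\nu_1$ be the resulting laws of $\mathcal D$, and let $\mathrm{TV}$ be their total variation distance. For every estimator $T$,
$$
\mathbb E_0|T-\Delta|+\mathbb E_1|T-\Delta|\ge|\mathbb E_1\Delta-\mathbb E_0\Delta|-\sum_{i=0,1}(\mathrm{TV}\cdot\mathbb E_i\Delta^2)^{1/2}. \tag{6.1}
$$
Indeed, by Jensen's inequality the left side is at least the integral of $|\mathbb E_1[\Delta\mid\mathcal D]-\mathbb E_0[\Delta\mid\mathcal D]|$ against $\nu_0\wedge\nu_1$. Each measure $\nu_i-\nu_0\wedge\nu_1$ has mass $\mathrm{TV}$, and the Cauchy–Schwarz inequality bounds its contribution.

Next we bound the response $J_1$. Let $y_1$ vary over $[0,1]$. Then
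$$
\frac{\partial\hat\theta_1}{\partial y_1}=\bar f_1^\top\mathcal H^{-1}\bar f_1,\qquad
\mathcal H=\lambda I+\sum_\mu\sigma'(\hat\theta_\mu)\bar f_\mu\bar f_\mu^\top.
$$
Using $u^\top\mathcal H^{-1}u\ge|u|^4/u^\top\mathcal Hu$ and integrating over $y_1$, we get
$$
\frac{|\bar f_1|^4}{\lambda|\bar f_1|^2+\sum_\mu(\bar f_1\cdot\bar f_\mu)^2}\le J_1\le\frac{|\bar f_1|^2}\lambda.
$$
If the predictors are i.i.d. standard Gaussian, the inequality $\mathbb E[X^2/Y]\ge(\mathbb EX)^2/\mathbb EY$ gives
$$
\mathbb EJ_1\ge\frac1{\lambda+3+M/N},\qquad\mathbb EJ_1^2\le\frac3{\lambda^2}. \tag{6.2}
$$

### 6.2. A hidden non-Gaussian direction

Let $\rho:\mathbb R\to[-\frac12,\frac12]$ satisfy $\int\rho\,d\gamma=0$. For a unit vector $\beta$, define $P_{\rho,\beta}$ by
$$
f\sim\big(1+\rho(f\cdot\beta)\big)\gamma(df),\qquad\mathbb P(y=1\mid f)=\sigma(f\cdot\beta).
$$
This law lies in $\mathcal P_N(4)$, because $\frac32\int e^{|z|/4}\gamma(dz)<2$. Draw $\beta$ uniformly from the sphere. Prior 0 uses $P_{0,\beta}$, and prior 1 uses $P_{\rho,\beta}$.

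For a function $\varphi$ on $\mathbb R$, let $\varphi_j$ be its coefficients in the orthonormal Hermite basis. Put
$$
t=4\sqrt{M/N},\qquad[\varphi]=\Big(\sum_{j\ge0}\varphi_j^2t^j\Big)^{1/2}.
$$
The data depend on $\rho$ through $\rho\sigma$ and $\rho(1-\sigma)$. By (2.2), the gap depends on it through
$$
\chi=\rho\,\sigma(1-\sigma).
$$
The next lemma makes this contrast quantitative.

**Lemma 4.** Let $M\le N$ and $\delta=[\rho\sigma]+[\rho(1-\sigma)]+e^{-M/2}$. There is $C=C(\lambda)$ such that every estimator $T$ satisfies
$$
\mathbb E_0|T-\Delta|+\mathbb E_1|T-\Delta|\ge\frac{\chi_0}{\lambda+4}-C[\chi-\chi_0]-C\sqrt{M\delta}.
$$

*Proof.* We may assume $\chi_0>0$.

*Step 1: posterior overlaps are small.* Let $\mathcal O$ consist of $M-1$ observations, independent given $\beta$, each drawn from $P_{0,\beta}$ or $P_{\rho,\beta}$. One of them may carry a second independent response. Take Gaussian predictors and fair coin responses as the reference law. The likelihood then satisfies $L(\beta)\le3^M$.

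Let $\langle\cdot\rangle$ be the posterior average given $\mathcal O$, and let $\beta,\beta'$ be independent posterior draws. The spherical cap $\{\beta':\beta\cdot\beta'>t\}$ has measure at most $e^{-Nt^2/2}$ [21]. Hence
$$
\mathbb P(|\beta\cdot\beta'|>t)=\mathbb E_{\rm ref}\frac{\iint L(\beta)L(\beta')\mathbf 1\{|\beta\cdot\beta'|>t\}\,d\beta\,d\beta'}{\int L(\beta)\,d\beta}\le2\cdot3^Me^{-8M}\le e^{-M}.
$$
We have $\int\varphi(f\cdot\beta)\varphi(f\cdot\beta')\gamma(df)=\sum_j\varphi_j^2(\beta\cdot\beta')^j$. For $|\varphi|\le1$, it follows that
$$
\Big(\mathbb E\int\langle\varphi(f\cdot\beta)\rangle^2\gamma(df)\Big)^{1/2}\le[\varphi]+e^{-M/2}. \tag{6.3}
$$

*Step 2: changing one observation.* Switch the law of the remaining observation from $P_{0,\beta}$ to $P_{\rho,\beta}$. Its conditional density given $\mathcal O$ changes by $\langle(\rho\sigma)(f\cdot\beta)\rangle$ at $y=1$, and by $\langle(\rho(1-\sigma))(f\cdot\beta)\rangle$ at $y=0$. By (6.3), the joint law of all the observations moves by at most $\delta$ in total variation. Switching them one at a time gives $\mathrm{TV}\le M\delta$.

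*Step 3: the mean gaps differ.* Under either prior, $\mathbb E\Delta=\mathbb EY$ with $Y=(y_1-z_1)\hat\theta_1$. Let $\mathbb E_*$ refer to the hybrid experiment in which $(f_1,y_1,z_1)$ follows $P_{\rho,\beta}$ and the other observations follow $P_{0,\beta}$.

By Step 2, the laws of $(\mathcal D,z_1)$ under the hybrid and under prior 1 are within $M\delta$ in total variation. Lemma 3, applied conditionally on $\beta$, bounds the second moments of $Y$ and $\Delta$ in all three experiments. Therefore
$$
|\mathbb E_1Y-\mathbb E_*Y|\le C\sqrt{M\delta}.
$$

Now let $\mathcal O$ be observations $2,\dots,M$ under prior 0. The response $J_1$ is a function of $f_1$ and $\mathcal O$. By (2.2),
$$
\mathbb E_*Y-\mathbb E_0Y=\mathbb E\int\langle\chi(f\cdot\beta)\rangle\,J_1(f,\mathcal O)\,\gamma(df).
$$
Write $\chi=\chi_0+(\chi-\chi_0)$. By (6.2), (6.3) and the Cauchy–Schwarz inequality, this is at least
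$$
\frac{\chi_0}{\lambda+4}-C\big([\chi-\chi_0]+e^{-M/2}\big).
$$
Since $e^{-M/2}\le\sqrt{M\delta}$, inequality (6.1) completes the proof. $\square$

### 6.3. The dimension threshold and the rate

Define the minimax error
$$
\mathcal R(M,N)=\inf_T\ \sup_P\ \mathbb E\,|T(\mathcal D)-\mathrm{err}_{\rm in}(\mathcal D)|,
$$
where $P$ ranges over the laws in $\mathcal P_N(K)$ with binary responses.

**Theorem 3.** Fix $K\ge4$ and $\lambda>0$. Consider ridge logistic regression with $M\to\infty$ and $M\le KN$.

(a) $\mathcal R(M,N)\to0$ if and only if $\ln N/\ln M\to1$.

(b) $\mathcal R(M,N)\ge\exp(-16\sqrt{\ln M})$ for all large $M$.

Both lower bounds hold even if the true link is known to be logistic. The lower bound in (a) uses only centred predictors with identity covariance, whose density lies between $1/2$ and $3/2$ times the standard Gaussian density.

*Proof.* (a) Sufficiency is Theorem 2. For necessity, pass to a subsequence with $N\ge M^{1+\epsilon}$. Then $t\le4M^{-\epsilon/2}$, and we can fix $d\ge2$ with $Mt^{d/2}\to0$.

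Let $V$ be the span of $\theta^j$ and $\theta^j\sigma(\theta)$ for $0\le j\le d$. Functions in $V$ have at most a simple pole at $\theta=\mathrm i\pi$, whereas $\sigma(1-\sigma)$ has a double pole there. By the identity theorem, $\sigma(1-\sigma)$ agrees with no element of $V$ on $[-1,1]$.

Project $\sigma(1-\sigma)$ onto $V$ in $L^2([-1,1],\gamma)$. Let $\rho$ be a positive multiple of the residual, scaled so that $|\rho|\le\frac12$ and extended by zero. Then $\chi_0$ is a positive constant.

The Hermite coefficients of $\rho$, $\rho\sigma$ and $\rho(1-\sigma)$ vanish up to order $d$. In particular, the predictors are centred with identity covariance. Moreover,
$$
\delta\le2t^{d/2}+e^{-M/2},\qquad[\chi-\chi_0]\le\sqrt t.
$$
Lemma 4 gives $\liminf\mathcal R\ge\chi_0/(2\lambda+8)>0$ along the subsequence.

(b) *Step 1: an oscillating perturbation.* Let $\omega=\sqrt{24\ln M}$ and
$$
\rho^\circ(\theta)=\tfrac18\cosh(\theta/2)\,e^{-\theta^2/2}\cos\omega\theta,\qquad\rho=\rho^\circ-\int\rho^\circ d\gamma.
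$$
Then $|\rho^\circ|\le\frac18$ and $|\rho|\le\frac14$.

For complex $\zeta$, put $E_\zeta(\theta)=e^{\zeta\theta-\theta^2/2}$. We use $\sigma(\theta)=e^{\theta/2}/(2\cosh(\theta/2))$ and $\operatorname{sech}(\theta/2)=\int e^{\mathrm iv\theta}\operatorname{sech}(\pi v)\,dv$. These give
$$
\rho^\circ\sigma=\tfrac1{16}\operatorname{Re}E_{1/2+\mathrm i\omega},\qquad
\rho^\circ(1-\sigma)=\tfrac1{16}\operatorname{Re}E_{-1/2+\mathrm i\omega},
$$
$$
\chi^\circ:=\rho^\circ\sigma(1-\sigma)=\tfrac1{32}\operatorname{Re}\int E_{\mathrm i(\omega+v)}\operatorname{sech}(\pi v)\,dv.
$$

The Hermite coefficients of $E_\zeta$ have the generating function
$$
\sum_j\frac{(E_\zeta)_jz^j}{\sqrt{j!}}=\int E_\zeta(\theta)e^{z\theta-z^2/2}\gamma(d\theta)=\frac1{\sqrt2}\exp\Big(\frac{\zeta^2}4+\frac{\zeta z}2-\frac{z^2}4\Big).
$$
If $|\operatorname{Re}\zeta|\le\frac12$, its modulus is at most $\exp(|z|^2-(\operatorname{Im}\zeta)^2/8)$. Cauchy's estimate on $|z|=\sqrt j$ yields
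$$
|(E_\zeta)_j|\le e^{\,j-(\operatorname{Im}\zeta)^2/8}. \tag{6.4}
$$
Also $(E_{\mathrm iu})_0=e^{-u^2/4}/\sqrt2>0$ for real $u$. Since $e^{-\pi|v|}\le\operatorname{sech}(\pi v)\le2e^{\pi v}$, there are absolute constants $c,C>0$ with
$$
\chi_0^\circ\ge ce^{-\pi\omega},\qquad|\chi_j^\circ|\le Ce^je^{-\pi\omega}.
$$

By (6.4), $|\int\rho^\circ d\gamma|\le e^{-\omega^2/8}=M^{-3}$. So whenever the parameter $t$ in $[\cdot]$ is at most $e^{-3}$,
$$
\chi_0\ge ce^{-\pi\omega}-M^{-3},\qquad
[\chi-\chi_0]\le C\sqrt t\,e^{-\pi\omega}+M^{-3},\qquad
[\rho\sigma]+[\rho(1-\sigma)]\le CM^{-3}. \tag{6.5}
$$

*Step 2: making $t$ small.* Under both priors, let each observation be *active* with probability $\eta$, and then drawn as in sec. 6.2. Otherwise let $f=0$ and let $y$ be a fair coin. These laws still lie in $\mathcal P_N(4)$ and have the logistic link.

Condition on the inactive observations, and let $M'$ be the number of active ones. Inactive observations do not affect the fit, so $\Delta$ equals $M'/M$ times the gap of the active sample. For large $M$, we have $\eta M/2\le M'\le2\eta M$ with probability at least $1/2$. On this event the active sample has $t\le4\sqrt{2\eta K}$.

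Choose $\eta=\eta(K,\lambda)$ small enough that $t\le e^{-3}$ and that, in Lemma 4, the term of (6.5) containing $\sqrt t$ removes at most half of the leading term. Apply Lemma 4 to the active sample, where $\sqrt{M'\delta}\le C/M$ for large $M$. We obtain
$$
\mathcal R(M,N)\ge c'e^{-\pi\omega}-C/M
$$
with $c'=c'(K,\lambda)>0$. Since $\pi\sqrt{24}<16$, this proves (b). $\square$

At every fixed ratio $M/N$, the in-sample error is thus estimable. But no formula, whether built from GAMP variances or otherwise, estimates it with polynomial accuracy over the class. Appendix A shows that cross validation attains the rate $M^{-1/2}$ for the extra-sample error, for every $N\ge M/K$.

### 6.4. Fixed predictors and unrestricted mean responses

Mallows' criterion is valid for fixed predictors, whereas our construction uses their random sampling and assumption A2. Neither can simply be removed.

**Theorem 4.** Consider ridge logistic regression.

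(a) For every integer $r\ge2$ there is $c=c(r,\lambda)>0$ with the following property. For every $N$ there is a fixed predictor matrix with $M=rN$ rows, orthogonal columns and leverages at most $1/(r-1)$, on which every estimator has error $\mathbb E|T-\mathrm{err}_{\rm in}|\ge c$ for some logistic model with coefficient $x^{(0)}\in[-1,1]^N$.

(b) With standard Gaussian predictors and an unrestricted mean response, the minimax error is at least $\frac18(\lambda+3+M/N)^{-1}$.

*Proof.* (a) We use an incidental-parameter design [22]. Give each coordinate $x_i$ its own block of $r$ observations, with linear predictors $c_jx_i$ and $(c_1,\dots,c_r)=(1,2,\dots,2)$. The leverages are $c_j^2/(4r-3)\le1/(r-1)$. The fit separates over the blocks.

Consider a block with true coefficient $s$. Let $p_s(\mathbf y)$ be the probability of the response pattern $\mathbf y\in\{0,1\}^r$. By (2.2), the mean gap of the block is
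$$
\bar\Delta(s)=\frac1r\sum_{j=1}^r\sigma'(c_js)\,\mathbb E_sJ_j.
$$
Here $J_j>0$ depends only on the other responses in the block.

At $s=\mathrm i\pi$ we have $\sigma(2s)=\frac12$, so each $p_s(\mathbf y)$ has at most a simple pole. The same holds for the terms with $j\ge2$. The term $j=1$ has a double pole, because $\mathbb E_sJ_1$ at that point is an average of positive numbers. Hence $\bar\Delta$ is not in the span of the functions $p_s(\mathbf y)$ on $[-1,1]$.

Take its residual after projection onto this span in $L^2([-1,1])$. The residual has integral zero, since $\sum_{\mathbf y}p_s(\mathbf y)=1$. Its normalized positive and negative parts are two priors on $s$. They give the same law of $\mathbf y$ and different means of $\bar\Delta$. Draw the coordinates of $x^{(0)}$ independently from either prior, and apply (6.1) with $\mathrm{TV}=0$.

(b) Under prior 0, let the mean response be $\frac12$ everywhere. Then $\mathbb E_0\Delta=\frac14\mathbb EJ_1$. Under prior 1, divide $\mathbb R^N$ into $L$ cells of equal Gaussian mass, and let the mean response be an independent fair bit on each cell. Then $\Delta=0$.

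The two data laws agree unless two predictors share a cell, so $\mathrm{TV}\le M^2/L$. Apply (6.1) and (6.2), and let $L\to\infty$. $\square$

## 7. Summary and conclusion

For i.i.d. monotone single-index data with sub-exponential predictors, we constructed a $C_p$ criterion for logistic and linear regression with strongly convex penalties. It is consistent at every ratio $M/N$, including the overparametrized region, and needs no knowledge of the link or of the predictor distribution. For ridge logistic regression with $N\ge M/K$, the condition $N=M^{1+o(1)}$ is necessary as well as sufficient.

The two prediction errors compared in [4] therefore differ in statistical difficulty. On the class studied here, the extra-sample error of ridge logistic regression is estimable at the rate $M^{-1/2}$ however large $N$ is. The in-sample error is never estimable at a polynomial rate, and ceases to be estimable at $N=M^{1+\epsilon}$.

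Our upper bound settles existence, and we do not propose it as a practical formula. We give no explicit rate for $\varepsilon_k$, and the constants grow quickly with $k$. The exact minimax rate at a fixed ratio remains open. So do the extensions to heavier tails than A1 and to full-data fits without strong convexity.

## Appendix A. Cross validation and the extra-sample error

For comparison we record the standard stability argument (see [23]). Assume the logistic loss, A1, A4 and $M\le KN$. Let $\hat x_{\setminus\mu}$ and $\hat x_{\setminus\mu\nu}$ be the fits with one and two observations removed, and put
$$
\mathrm{err}_{\rm LOOCV}=\frac1M\sum_\mu\ell(y_\mu,\bar f_\mu\cdot\hat x_{\setminus\mu}).
$$

The loss is 1-Lipschitz, so $R(x)=\mathbb E\ell(y,\bar f\cdot x)$ is $C/\sqrt N$-Lipschitz. Put $Z_\mu=\ell(y_\mu,\bar f_\mu\cdot\hat x_{\setminus\mu})-R(\hat x_{\setminus\mu})$, and define $Z_\mu^\nu$ in the same way with $\hat x_{\setminus\mu\nu}$.

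Both variables have mean zero given all observations other than $\mu$, and $Z_\mu^\nu$ does not depend on observation $\nu$. For $\mu\ne\nu$, (5.1) therefore gives
$$
\mathbb EZ_\mu Z_\nu=\mathbb E(Z_\mu-Z_\mu^\nu)(Z_\nu-Z_\nu^\mu)\le C/N.
$$
Also $\mathbb EZ_\mu^2\le C$ by Lemma 3, and $\mathbb E|R(\hat x_{\setminus\mu})-R(\hat x)|\le C/\sqrt N$ by (5.1). Hence
$$
\mathbb E|\mathrm{err}_{\rm LOOCV}-\mathrm{err}_{\rm ex}|\le C(K,\lambda)M^{-1/2}.
$$

## References

[1] Mallows C L 1973 Some comments on $C_p$ *Technometrics* **15** 661

[2] Stein C M 1981 Estimation of the mean of a multivariate normal distribution *Ann. Stat.* **9** 1135

[3] Efron B 2004 The estimation of prediction error: covariance penalties and cross-validation *J. Am. Stat. Assoc.* **99** 619

[4] Sakata A 2022 Prediction errors for penalized regressions based on generalized approximate message passing, arXiv:2206.12832

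[5] Rahnama Rad K and Maleki A 2020 A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation *J. R. Stat. Soc. B* **82** 965

[6] Bellec P C, Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference I and II, arXiv:2501.02624 and arXiv:2611.21877

[7] Park S and Lee E R 2026 Single-fit inference for the realized prediction error of a logistic model with many predictors, arXiv:2611.25395

[8] Sur P and Candès E J 2019 A modern maximum-likelihood theory for high-dimensional logistic regression *Proc. Natl Acad. Sci.* **116** 14516

[9] Yadlowsky S, Yun T, McLean C and D'Amour A 2021 SLOE: a faster method for statistical inference in high-dimensional logistic regression *NeurIPS*

[10] Sawaya K, Uematsu Y and Imaizumi M 2024 High-dimensional single-index models: link estimation and marginal inference, preprint

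[11] Chen X, Liu L and Mukherjee R 2024 Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics, preprint

[12] Kong W and Valiant G 2018 Estimating learnability in the sublinear data regime *NeurIPS*

[13] Verzelen N and Gassiat E 2018 Adaptive estimation of high-dimensional signal-to-noise ratios *Bernoulli* **24** 3683

[14] Bayati M, Lelarge M and Montanari A 2015 Universality in polytope phase transitions and message passing algorithms *Ann. Appl. Probab.* **25** 753

[15] Robins J, Li L, Tchetgen E and van der Vaart A 2008 Higher order influence functions and minimax estimation of nonlinear functionals *IMS Collections* **2** 335

[16] Kalai A T and Sastry R 2009 The Isotron algorithm: high-dimensional isotonic regression *COLT*

[17] Kakade S M, Kalai A T, Kanade V and Shamir O 2011 Efficient learning of generalized linear and single index models with isotonic regression *NeurIPS*

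[18] Diakonikolas I, Kane D M and Stewart A 2017 Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures *FOCS*

[19] Fan J 1991 On the optimal rates of convergence for nonparametric deconvolution problems *Ann. Stat.* **19** 1257

[20] Stefanski L A 1989 Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models *Commun. Stat. Theory Methods* **18** 4335

[21] Ball K 1997 An elementary introduction to modern convex geometry, in *Flavors of Geometry* (Cambridge University Press)

[22] Neyman J and Scott E L 1948 Consistent estimates based on partially consistent observations *Econometrica* **16** 1

[23] Lei J 2025 A modern theory of cross-validation through the lens of stability, arXiv:2505.23592
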